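# FedALL Revisited: A Short Convergence Proof Under Partial Participation

Claude

*Autonomous unpublished manuscript*

***Abstract*—FedALL compensates for absent clients in federated learning by averaging in their cached updates with a decay coefficient. We give a short, self-contained proof of its nonconvex convergence theorem. The setting is smooth losses, bounded local and global variance, uniform client sampling, small deterministic decay coefficients, and the original range of learning rates. The proof rests on one recursion, which shows that the cache is never strongly opposed to the current gradient on average. It yields a smaller bound than the original and tolerates decay coefficients more than $M$ times as large, where $M$ is the number of active clients. One factor $L^2$ in the published bound should read $L$, the smoothness constant. We prove the corrected bound for every $L$, and show that the printed one is valid exactly when $L\ge1/2$.**

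***Index Terms*—Cached updates, federated learning, nonconvex optimization, partial participation.**

## I. Introduction

In federated learning, a server trains a model from the updates of many clients, of which only a few are active in a given round. FedALL, proposed by Zuo et al. [1], fills in for each absent client with its latest update, multiplied by a decay coefficient $\alpha_t$. The choices $\alpha_t=0$ and $\alpha_t=1$ give the aggregation rules of FedAvg [2] and MIFA [3]. The main theorem of [1], its Theorem 2, bounds the expected squared gradient norm for nonconvex losses.

The difficulty is that a cached update has already moved the model. Its noise is therefore correlated with the current gradient and does not disappear in expectation. Bounding that noise by its size is also insufficient. Doing so leaves an error that stays fixed as the learning rate tends to zero, whereas all local-variance terms in [1] vanish in this limit.

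In this article, we never ask how accurate the cache is. We only bound from below its expected inner product with the current gradient. In each round, this number is averaged with the corresponding number for a fresh update, and then perturbed by at most a multiple of the learning rate. Its negative part thus stays small, and the usual descent argument applies.

We make three contributions, all under Assumptions 1–3 below, uniform sampling, deterministic nonnegative coefficients, and the learning rates of [1]. *First*, we prove a stronger form of the convergence theorem, with one exponent corrected, in three elementary steps. The proof needs no client ages, delay windows, Lyapunov function, or sampling-variance formula. *Second*, we determine the values of $L$ for which the printed bound holds, and recover the rate in [1, Corollary 1]. *Third*, we reuse the recursion to cover the storage-efficient module and, for losses bounded below, every constant coefficient in $[0,1]$.

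## II. Related Work

### A. Cached Updates

MIFA allows very general client availability, and its nonconvex analysis assumes Lipschitz Hessians and bounded noise [3]. FedVARP [4] and FedStale [5] combine fresh and cached updates so that the aggregate is unbiased. FedALL lacks this property. Biased estimators with gradient memory are studied for finite sums in [6].

Wang et al. [7] point out the correlation between stale noise and the current gradient. They assume bounded delays and return to the oldest model in a delay window. Zhu et al. [8] give a short analysis of finite-sum methods with memory, using a concentration bound on delays and a Lyapunov function over a window.

These results do not contain the FedALL bound. The only earlier proof of it that we know of is in the supplementary Appendix II of [1]. That supplement was not available to us, so we cannot compare the two proofs line by line.

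### B. Momentum

Yang et al. [9] observe that reusing stale gradients acts like momentum. Their analysis assumes positive *gradient coherence*, meaning that current and past gradients are aligned. Our recursion derives an averaged substitute for this assumption.

The device itself comes from the analysis of momentum methods. Zou et al. [10] and Défossez et al. [11] control the inner product of the gradient and a momentum buffer by using smoothness to move the gradient back in time. We apply it to a cache that is overwritten at random. The shifted point in Appendix III is the usual auxiliary iterate of momentum analysis [12].

## III. Problem Setup and Algorithm

### A. Problem Setup

There are $N$ clients, and the objective is $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$. Training starts at a fixed $w_0$ and runs for rounds $t=0,\dots,T-1$.

We make explicit three conventions that the theorem in [1] leaves implicit.

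- The active set $S_t$ is a uniformly random set of $M$ clients, independent of the past and of all data samples.
- Each of the $E$ local iterations is one stochastic gradient step with a fresh, independent sample.
- The coefficients $\alpha_t\ge0$ are deterministic, but may vary with $t$.

The bound in [1] treats $\alpha_t$ as a number. Appendix II shows that it can fail if $\alpha_t$ may depend on the cache.

### B. FedALL

In round $t$, client $i$ sets $x_0=w_t$ and computes $x_{k+1}=x_k-\eta\nabla f_i(x_k;\xi_k)$ for $k<E$. It returns $-\eta E g_t^i$, where $g_t^i$ is the mean of its $E$ stochastic gradients. For the analysis, we let inactive clients compute $g_t^i$ as well and discard it.

The cache, in the same normalization, starts at $y_0^i=0$. We have $y_{t+1}^i=g_t^i$ if $i\in S_t$, and $y_{t+1}^i=y_t^i$ otherwise. With $K_t=M+\alpha_t(N-M)$, the server step is

$$
w_{t+1}=w_t-\eta E\,v_t,\qquad v_t=\frac1{K_t}\Big(\sum_{j\in S_t}g_t^j+\alpha_t\sum_{j\notin S_t}y_t^j\Big).\tag{1}
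$$

The weights in $v_t$ sum to one, and the total weight of the cache is $\rho_t=\alpha_t(N-M)/K_t$.

From now on, a free client index $i$ inside an expectation is uniform and independent of everything else. In other words, $\mathbb E$ also averages over clients. For quantities $a^j,b^j$ independent of $S_t$, uniform sampling gives

$$
\mathbb E\Big[\frac1{K_t}\Big(\sum_{j\in S_t}a^j+\alpha_t\sum_{j\notin S_t}b^j\Big)\Big]=(1-\rho_t)\,\mathbb E a^i+\rho_t\,\mathbb E b^i.\tag{2}
$$

## IV. Theoretical Analysis

### A. Convergence

We use the assumptions of [1], restoring a gradient sign omitted there in each of the last two.

*Assumption 1 (Smoothness):* Every $\nabla f_i$ is $L$-Lipschitz.

*Assumption 2 (Local Variance):* For each client and each $w$, the stochastic gradient $\nabla f_i(w;\xi)$ has mean $\nabla f_i(w)$ and variance at most $\sigma_l^2$.

*Assumption 3 (Global Variance):* For each client and each $w$, $\|\nabla f_i(w)-\nabla f(w)\|^2\le\sigma_g^2$.

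Write $\delta=\mathbb E[f(w_0)-f(w_T)]$ and $\sigma^2=\sigma_l^2+\sigma_g^2$.

**Theorem 1 (Convergence):** In the setting of Section III, let Assumptions 1–3 hold. If $0<\eta\le M/(75ELN)$ and $\alpha_t(N-M)\le M/8$ for all $t$, then

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le\frac{4\delta}{\eta ET}+\frac{3\eta ELN}{M}\,\sigma^2.\tag{3}
$$

Consequently,

$$
\min_{0\le s\le T}\mathbb E\|\nabla f(w_s)\|^2\le\frac{4\delta}{\eta ET}+\frac4{\eta E}\Phi_1\sigma_l^2+\frac4{\eta E}\Phi_2\sigma_g^2,\tag{4}
$$

where $D=2\eta^2(E-1)L^2$ and, for any choice of round $t<T$,

$$
\begin{aligned}
\Phi_1&=\frac{\eta ED}{K_t^2}\big(M^2+9\alpha_t^2(N-M)^2\big)+\frac{\eta^2E^2LN}{K_t}(3D+1),\\
\Phi_2&=\frac{4\eta E}{K_t^2}\big(M^2D+\alpha_t^2(N-M)^2(3+3D)\big)+\frac{\eta^2E^2LN}{K_t}(12D+3).
\end{aligned}
$$

Inequality (4) is Theorem 2 of [1], except that the last term of $\Phi_1$ is printed there with $L^2$ in place of $L$ (see Section IV-B). Our hypotheses are weaker, since [1] requires $\alpha_t(N-M)\le\sqrt2/12<1/8$. Its additional condition $\eta\le\sqrt3/(24EL)$ is redundant.

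*Proof:* Set

$$
\gamma=\eta E,\qquad h=\gamma L,\qquad p=M/N,\qquad \rho=\max_{t<T}\rho_t .
$$

The hypotheses say that $h\le p/75$ and $\rho\le1/9$. Also set

$$
\nabla_t=\nabla f(w_t),\qquad G_t=\mathbb E\|\nabla_t\|^2,\qquad B_t=\frac{G_t+\sigma^2}{(1-h)^2},\qquad B=\sum_{t<T}B_t.
$$

*1) Fresh updates.* We show that

$$
\mathbb E\|g_t^i\|^2\le B_t,\qquad A_t:=\mathbb E\langle\nabla_t,g_t^i\rangle\ge\tfrac12(G_t-h^2B_t).\tag{5}
$$

Write the $k$th local stochastic gradient as

$$
\nabla_t+\big(\nabla f_i(w_t)-\nabla_t\big)+n_k+e_k,
$$

where $n_k$ is its noise and $e_k=\nabla f_i(x_k)-\nabla f_i(w_t)$. The second term averages to zero over $i$, and $n_k$ has conditional mean zero. The first three terms are thus orthogonal in mean square, and their sum has root-mean-square (rms) norm at most $(1-h)\sqrt{B_t}$.

Suppose that the preceding $k$ stochastic gradients have rms norm at most $\sqrt{B_t}$. By smoothness, $e_k$ has rms norm at most $L\eta k\sqrt{B_t}\le h\sqrt{B_t}$. The $k$th gradient then has rms norm at most $\sqrt{B_t}$ too. By induction, both bounds hold for every $k<E$.

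Averaging over $k$ gives the first part of (5). By Cauchy–Schwarz, it also gives $A_t\ge G_t-h\sqrt{G_tB_t}$, which implies the second part.

*2) Cached updates.* Define

$$
Y_t=\mathbb E\|y_t^i\|^2,\qquad V_t=\mathbb E\|v_t\|^2,\qquad C_t=\mathbb E\langle\nabla_t,y_t^i\rangle .
$$

Each cache entry is overwritten with probability $p$, independently of $w_t$, $y_t^i$, and $g_t^i$. This fact, convexity of $\|\cdot\|^2$, and (2) give

$$
Y_{t+1}\le(1-p)Y_t+pB_t,\qquad V_t\le(1-\rho_t)B_t+\rho_tY_t.\tag{6}
$$

In particular, all second moments are finite, by induction on $t$. Since $\|\nabla_{t+1}-\nabla_t\|\le h\|v_t\|$, we obtain the key recursion

$$
\begin{aligned}
C_{t+1}&=\mathbb E\langle\nabla_t,y_{t+1}^i\rangle+\mathbb E\langle\nabla_{t+1}-\nabla_t,y_{t+1}^i\rangle\\
&\ge(1-p)C_t+pA_t-\tfrac h2(V_t+Y_{t+1}).
\end{aligned}\tag{7}
$$

By (5), the negative part $C_t^-=\max\{0,-C_t\}$ therefore satisfies

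$$
C_{t+1}^-\le(1-p)C_t^-+\tfrac12ph^2B_t+\tfrac h2(V_t+Y_{t+1}).\tag{8}
$$

If $z_0=0$ and $0\le z_{t+1}\le(1-p)z_t+pb_t$, then summing over $t$ gives $\sum_{t\le T}z_t\le\sum_{t<T}b_t$. Applying this first to $Y_t$ and then to $C_t^-$, and using (6) for $V_t$, we get

$$
\sum_{t\le T}Y_t\le B,\qquad\sum_{t<T}V_t\le(1+\rho)B,\qquad\sum_{t<T}C_t^-\le\frac h2\Big(h+\frac{2+\rho}p\Big)B.\tag{9}
$$

*3) Descent.* Smoothness of $f$, (1), and (2) give

$$
\tfrac1\gamma\,\mathbb E[f(w_t)-f(w_{t+1})]\ge(1-\rho_t)A_t+\rho_tC_t-\tfrac h2V_t.\tag{10}
$$

Sum over $t<T$ and apply (5), then (9):

$$
\begin{aligned}
\frac{1-\rho}2\sum G_t&\le\frac\delta\gamma+\frac{h^2}2B+\rho\sum C_t^-+\frac h2\sum V_t\\
&\le\frac\delta\gamma+\frac h2\Big[(1+\rho)(1+h)+\frac{\rho(2+\rho)}p\Big]B.
\end{aligned}\tag{11}
$$

The bracket is at most $1.4/p$, and $(1-h)^{-2}\le1.03$. Hence

$$
\frac49\sum G_t\le\frac\delta\gamma+\frac{3h}{4p}\sum(G_t+\sigma^2).
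$$

Since $3h/(4p)\le1/100$ and $4/9-1/100>1/4$, this proves (3).

Finally, $N/K_t=(1-\rho_t)/p\ge8/(9p)$. Both $4\Phi_1/\gamma$ and $4\Phi_2/\gamma$ are thus at least $4hN/K_t>3h/p$, and (4) follows. ∎

### B. Convergence Rate and the Printed Exponent

Theorem 1 is now fully proved, and the rest of the article is supplementary. If we retain the averaging over active clients in Step 3, the same hypotheses give

$$
\frac1T\sum_{t<T}G_t\le\frac{4\delta}{\gamma T}+2h\Big(\frac{\sigma_l^2}{ME}+\frac{\sigma_g^2}M\Big)+6.4\,h\Big(h+\frac\rho p\Big)\sigma^2.\tag{12}
$$

The derivation is in Appendix I. Substituting into (12) gives the following rate.

**Corollary 1:** In the setting of Section III, let Assumptions 1–3 hold and fix $E,L,M,N$. If $\eta=\sqrt{M/(ET)}$ and $\max_t\alpha_t=\mathcal O(T^{-1/2})$, then for large $T$,

$$
\frac1T\sum_{t<T}G_t\le\frac{4\delta+2L(\sigma_l^2+E\sigma_g^2)}{\sqrt{EMT}}+\mathcal O\Big(\frac{\sigma^2}T\Big).
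$$

This implies [1, Corollary 1], with no dependence on $N$ in the leading term.

For $L\ge1$, the printed $\Phi_1$ is at least as large as ours, so Theorem 1 implies the printed bound directly. The exact range is as follows, with the proof in Appendix II.

**Proposition 1:** In the setting of Section III, let Assumptions 1–3 hold, with $0<\eta\le M/(75ELN)$ and $\alpha_t(N-M)\le\sqrt2/12$. The printed version of (4) holds whenever $L\ge1/2$. For every $0<L<1/2$, it fails on some instance.

### C. Larger Coefficients and Limited Storage

The argument of [1] is reported there not to reach $\alpha_t=1$ without further assumptions. Under uniform sampling, recursion (7) does reach it, provided that $f(w_T)$ is replaced by a lower bound on $f$.

**Theorem 2 (Constant Coefficient):** In the setting of Section III, let Assumptions 1–3 hold and $f\ge f^*$. If $0<\eta\le M/(75ELN)$ and $\alpha_t=\alpha\in[0,1]$ for all $t$, then

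$$
\frac1T\sum_{t<T}G_t\le\frac{4(f(w_0)-f^*)}{\eta ET}+\frac{9\eta ELN}M\,\sigma^2.
$$

The storage-efficient module of [1] treats entries older than $r$ rounds as zero and leaves $K_t$ unchanged.

**Proposition 2:** Theorem 1 remains true with this module, for every $r$.

Both results are proved in Appendix III.

## V. Concluding Remarks

We proved the convergence theorem of FedALL, with one necessary correction, by tracking the expected inner product of the cache and the current gradient. The resulting bound (3) has no variance term that survives as the learning rate tends to zero. Our results require uniform sampling and deterministic coefficients. They do not cover arbitrary client availability, or coefficients estimated from the observed run, such as those of FedALL-1.

## Appendix I. Proof of (12)

Let $u_t=\frac1M\sum_{j\in S_t}g_t^j$ and $\bar\sigma^2=\sigma_l^2/(ME)+\sigma_g^2/M$. Average the four-term decomposition of Step 1 over active clients and local steps. The first three terms remain orthogonal.

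The second term is the mean of $M$ draws without replacement from a centered population. Distinct draws have nonpositive expected inner product, so its second moment is at most $\sigma_g^2/M$. The third term averages $ME$ orthogonal noises, so its second moment is at most $\sigma_l^2/(ME)$. The fourth has rms norm at most $h\sqrt{B_t}$. Therefore

$$
\mathbb E\|u_t\|^2\le\Big(\sqrt{G_t+\bar\sigma^2}+h\sqrt{B_t}\Big)^2\le G_t+\bar\sigma^2+2hB_t.
$$

Convexity gives $V_t\le\mathbb E\|u_t\|^2+\rho Y_t$. Insert this into the last term of the first line of (11), and apply (9):

$$
\frac49\sum G_t\le\frac\delta\gamma+\frac h2\sum(G_t+\bar\sigma^2)+\frac h2(3+\rho)\Big(h+\frac\rho p\Big)B.
$$

Here $(3+\rho)/(1-h)^2\le3.2$. The total coefficient of $\sum G_t$ on the right is below $1/100$, so rearranging as in Step 3 gives (12). ∎

## Appendix II. Scope of the Printed Bound

*Proof of Proposition 1:* Let $L\ge1/2$. The hypothesis on $\alpha_t$ gives $\rho\le0.106$. The printed $\Phi_1$ satisfies

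$$
4\Phi_1/\gamma\ge4hLN/K_t\ge(2h/p)(1-\rho).
$$

If $NE\ge2$, the coefficient of $\sigma_l^2$ in (12) is

$$
\frac{2h}p\Big[\frac1{NE}+3.2(ph+\rho)\Big]\le\frac{2h}p(0.543+3.2\rho)\le\frac{2h}p(1-\rho).
$$

The coefficient of $\sigma_g^2$ is at most $(2h/p)(1.043+3.2\rho)<3h/p\le4\Phi_2/\gamma$. The printed bound follows.

If $N=E=1$, then $\rho=0$, $A_t=G_t$, and $V_t\le G_t+\sigma_l^2$. Summing (10) gives $\frac1T\sum G_t\le4\delta/(\gamma T)+2h\sigma_l^2$, which again suffices.

Now let $L<1/2$. Take $N=M=E=T=1$, $f(w)=Lw^2/2$, $w_0=0$, $\sigma_g=0$, and noise $\pm1$ with equal probabilities. The left side of (4) is zero, while $\delta=-L\eta^2/2$. The printed right side is $2\eta L(2L-1)<0$. ∎

*Coefficients that depend on the cache:* Take $N=T=2$, $M=E=L=1$, $f_1(w)=f_2(w)=w/80$, $\sigma_g=0$, and noise $\pm1$ with equal probabilities. Let $\alpha_0=0$. Let $\alpha_1=1/9$ if the absent client's cached gradient is negative, and $\alpha_1=0$ otherwise. These values obey the restriction of [1].

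The cached gradient is negative with probability $1/4$, and then $\rho_1=1/10$. Thus $\mathbb Ev_0=1/80$ and $\mathbb Ev_1=1/80-1/40$, so $\delta=0$. The right side of (4) is $\mathcal O(\eta)$ for either value of $\alpha_1$, but the left side is $80^{-2}$. The bound therefore fails for small $\eta$.

## Appendix III. Proofs of the Extensions

*Proof of Theorem 2:* Inequalities (5)–(7), (10), and $\sum_{t\le T}Y_t\le B$ did not use $\rho\le1/9$. Since $\rho_t=\rho$ is constant, (6) gives $\sum_{t<T}V_t\le B$, and also $Y_T\le pB$. Summing (7) yields

$$
C_T+p\sum_{t<T}C_t\ge p\sum_{t<T}A_t-hB.
$$

Substitution into the sum of (10) gives

$$
\frac\delta\gamma\ge\sum_{t<T}A_t-\frac\rho pC_T-\frac{3h}{2p}B.
$$

To remove $C_T$, apply smoothness between $w_T$ and $w_T-(\gamma\rho/p)y_T^i$, where $f$ is at least $f^*$. This gives

$$
\frac{\mathbb Ef(w_T)-f^*}\gamma\ge\frac\rho pC_T-\frac{h\rho^2}{2p^2}Y_T\ge\frac\rho pC_T-\frac h{2p}B.
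$$

Add the last two displays and use (5):

$$
\frac12\sum G_t\le\frac{f(w_0)-f^*}\gamma+\Big(\frac{2h}p+\frac{h^2}2\Big)B\le\frac{f(w_0)-f^*}\gamma+\frac{9h}{4p}\sum(G_t+\sigma^2).
$$

Since $9h/(4p)\le0.03$, the claim follows. ∎

*Proof of Proposition 2:* Let $y_t^i$ still denote the latest update, whether or not the server has deleted it. Inequalities (5) and (6) remain valid.

Write $y_t^i=\sum_{s<t}y_{t,s}^i$, where $y_{t,s}^i$ equals $y_t^i$ if that entry was written in round $s$, and is zero otherwise. Put $C_{t,s}=\mathbb E\langle\nabla_t,y_{t,s}^i\rangle$. The argument for (7) gives

$$
C_{t+1,s}\ge-h\,\mathbb E\big[\|v_t\|\,\|y_{t+1,s}^i\|\big]+\begin{cases}(1-p)C_{t,s},&s<t,\\ pA_t,&s=t.\end{cases}
$$

At most one piece is nonzero, so $\sum_s\|y_{t+1,s}^i\|=\|y_{t+1}^i\|$. Hence $Q_t=\sum_{s<t}C_{t,s}^-$ satisfies (8) in place of $C_t^-$, with $Q_0=0$.

With the module enabled, $C_t$ in (10) is replaced by the sum of $C_{t,s}$ over the retained rounds $s$, which is at least $-Q_t$. Step 3 then applies with $Q_t$ in place of $C_t^-$. ∎
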